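# Provable advantage of causally irrelevant memory in quantum models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal classical predictor gives two pasts the same memory state whenever they have the same conditional future. Optimal quantum models have been taken to obey this rule too. We show that they do not. We construct a six-letter process with an exact unitary model of dimension six, for which no exact finite-dimensional model obeys the rule, even with mixed states and dissipation. A process with seven causal states shows that the rule also fails for memory entropy. For Markov chains we characterise the least dimension of an exact unitary model. There the rule costs nothing up to dimension three, but it can raise the dimension from four to at least order $\sqrt n$ on $n$ letters. On a single qubit it can asymptotically double the distortion.

## Introduction

A predictive model must decide what to forget. The classical answer is to group pasts with identical conditional futures into *causal states* and to store nothing else. No exact classical predictor has lower dimension or entropy [2]. Yang et al. [1, Theorem 2] carried this principle to limited memories: for a Markov chain, a classical model of least distortion can be found by merging causal states. This gave a benchmark that their learned quantum models beat. The learned models were under no such constraint, and Appendix E of [1] shows the pasts of one causal state spread over a cluster on the Bloch sphere.

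Existing theory suggests that such spreading is useless. The standard constructions assign one quantum state to each causal state [3, 4]. The *causal state correspondence* ([5]; [6, Lemma 1]) states that some model of least entropy does so. Liu et al. [7, Theorem 2] state that their phase-enhanced models, which have this form, minimise both entropy and dimension among unitary models. The nearest contrary observation we know is by Berk, Thompson and Gu [8]. They note that the memory space of a minimal model of a quantum process can contain different states with the same predictions. That does not show that equivalent pasts must be sent to different states.

Our question is therefore: *can a quantum model gain by remembering differences between pasts that have no bearing on the future?* We show that it can gain in entropy, in dimension and in accuracy, and that the gain in dimension can be infinite. In particular, the causal state correspondence and both halves of [7, Theorem 2] are false as stated.

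## Results

**Merging and splitting –** We consider stationary processes on finite alphabets whose causal states form a countable, irreducible, positive recurrent chain. Write $\pi_s$ for the stationary weights, $P(x|s)$ for the emission probabilities and $\lambda(s,x)$ for the next causal state. Fix a reference state $s_*$. A *history* is a finite word of positive probability from $s_*$.

A *quantum model* consists of an initial state $\rho_*$ and completely positive maps $\mathcal I_x$ with trace-preserving sum. It gives the word $w$ probability $\hat P(w)=\operatorname{tr}\mathcal I_w(\rho_*)$ and encodes it as $\mathcal I_w(\rho_*)/\hat P(w)$. Its distortion, in nats, is

$$D=\limsup_{L\to\infty}\frac1L\,\mathcal D_{\rm KL}\big(P(X_{0:L}|s_*)\,\big\|\,\hat P(X_{0:L})\big).$$

Its entropy is the von Neumann entropy of the stationary average memory state. We call the model

- *exact* if $\hat P=P(\cdot|s_*)$;
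- *unitary* if $\rho_*$ is pure and $\mathcal I_x(\rho)=A_x\rho A_x^\dagger$, as in [1];
- *merging* if the encoding depends only on the causal state, and *splitting* otherwise.

An exact merging model has states $\rho_s$ satisfying

$$\mathcal I_x(\rho_s)=P(x|s)\,\rho_{\lambda(s,x)}.\tag{1}$$

The exact merging unitary models are the phase-enhanced models of [7].

**Advantage in entropy –** The first example is the *two-basis process*. It emits independent blocks of three symbols $(k,b,y)$:

1. The label $k\in\{0,+,-\}$ has probabilities $\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon$.
2. The basis $b\in\{Z,X\}$ is uniform.
3. The outcome $y\in\{\uparrow,\downarrow\}$ is that of measuring $|k\rangle$ in basis $b$, where $\uparrow$ stands for $|0\rangle$ or $|+\rangle$.

There are seven causal states. The obvious unitary model acts on $\mathbb C\oplus\mathbb C^2\oplus\mathbb C^2$. It prepares $|k\rangle$, applies a Hadamard gate if $b=X$, and measures. It is splitting, because it stores the equivalent pasts $(+,Z)$ and $(-,Z)$ as $|+\rangle$ and $|-\rangle$.

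For small $\epsilon$, this model has strictly lower entropy than every exact merging model. It also has lower dimension than every phase-enhanced model (Theorem 1).

**Advantage in dimension –** The second example is a renewal process that reprograms its waiting time after each tick (Box 1).

> **Box 1: The programmable clock.**
>
> Three letters act on monic quadratics $f(t)=t^2+\alpha t+\beta$:
>
> $$\mathsf a:\alpha\mapsto\alpha+1,\qquad \mathsf b:\beta\mapsto\beta+1,\qquad \mathsf c:(\alpha,\beta)\mapsto\frac{(\alpha,\beta)}{1+i}.$$
>
> For a word $w$ in these letters, let $f_w$ be the result of applying $w$ to $t^2$.
>
> The process emits independent blocks $w\,\mathsf s\,0^t\,1$ with $t\ge0$: a program, a start symbol, a wait and a tick. The probability of a block is
>
> $$C\,4^{-|w|}\,2^{-t}\,|f_w(t)|^2,$$
>
> where $C$ normalises the total.

After the start symbol, the future depends only on the real quartic $|f|^2$. Conjugating a root of $f$ does not change this quartic. A memory that holds $f$ therefore keeps at most two bits beyond the causal state.

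These two bits cannot be given up. **The clock has an exact unitary model of dimension six, but no exact merging model of any finite dimension**, unitary or not. At Markov order two the gap is already unbounded (Theorem 2).

**Markov chains –** For Markov chains, the principle of [1] survives if the model may dissipate. Keep the measurement of any given model. After output $x$, prepare the state whose next-symbol prediction best fits $x$. The result is merging, and its distortion is no larger.

Unitary models behave differently. For an irreducible transition matrix $T$, let $d_q$ be the least dimension of an exact unitary model, and $d_m$ the least dimension of one that is also merging. We prove (Theorem 3)

$$d_q=\min_{r\ge1}\ \min_{W_{yx}\in U(r)}\operatorname{rank}\big[\sqrt{T_{xy}}\,W_{yx}\big]_{y,x}.\tag{2}$$

Restricting to $r=1$ gives $d_m$, which is the phaseless rank [9] of $[\sqrt{T_{xy}}]$. The larger values of $r$ describe a spectator register that the history rotates but the output never reveals.

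It follows that $d_m=d_q$ whenever $d_q\le3$. This threshold is sharp. Take positive definite $2\times2$ matrices $R_1,\dots,R_n,E_1,\dots,E_n$ and put

$$T_{xy}=\frac{\operatorname{tr}R_xE_y}{\sum_z\operatorname{tr}R_xE_z}.\tag{3}$$

Every such chain has $d_q\le4$, while almost every one has $d_m>\sqrt n/2-5/4$ (Theorem 4).

**Advantage in accuracy –** The last example has the setting of [1]: a Markov chain, a unitary model and one qubit of memory. The alphabet is $\{1,2,3,4,e\}$. Every state emits the erasure symbol $e$ with probability $\delta$. Otherwise, state $x\le4$ repeats with probability $\frac12$ and moves to each other numeral with probability $\frac16$, while state $e$ moves to a uniform numeral.

A splitting qubit model achieves distortion $\delta(1-\delta)c_0$, where $c_0=\frac14\ln\frac{27}{16}$. Every merging unitary qubit model has distortion at least $(2-o(1))\,\delta c_0$ as $\delta\to0$ (Theorem 5).

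## Discussion

By concavity, one can choose a single representative memory state for each causal state without raising the entropy. The representatives have the correct conditional futures, so lower bounds that use only those futures remain valid. What can fail is the update rule (1): no physical operation need return the memory to the chosen representatives. Our examples show that this obstruction can affect every merging model at once. The unconstrained encoding in the learning algorithm of [1] is thus necessary for optimality. We do not claim that the particular clusters plotted there are optimal.

The splitting models of Theorems 1, 2 and 5 reset repeatedly. Their encodings are therefore functions of almost every infinite past, and they satisfy the update condition of [6, Definition 1]. The spectator of Theorem 4 never resets, so that encoding is defined on finite histories, as in the algorithm of [1].

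Three quantitative questions remain open. We do not know whether the entropy gap can be large, whether $\sqrt n$ can be improved to order $n$, or how fast the distortion of merging models of the clock decays with dimension.

## Methods

**From block amplitudes to unitary models –** We use a version of the normalisation in [1]. Suppose a process consists of independent, identically distributed blocks, each ending at its first *terminal* symbol. Take matrices $B_x$ and a vector $v_*$ such that each terminal $B_x$ has range in $\mathbb Cv_*$. For a word $w$ whose only terminal symbol is its last, write $B_wv=c_w(v)v_*$. Suppose that $|c_w(v_*)|^2$ is the probability of the block $w$.

On the span of the vectors $B_uv_*$, put $\|v\|_*^2=\sum_w|c_w(v)|^2$. This is a finite Hilbert seminorm with $\|v_*\|_*=1$, and

$$\sum_x\|B_xv\|_*^2=\|v\|_*^2,\qquad \|B_uv_*\|_*^2=P(u|s_*).$$

On the quotient by its null vectors, the $B_x$ form an exact unitary model.

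**Distortion of merging models –** For a merging model, the chain rule gives

$$D=\sum_s\pi_s\,\mathcal D_{\rm KL}\big(P(\cdot|s)\,\big\|\,\operatorname{tr}\mathcal I_{(\cdot)}(\rho_s)\big).\tag{4}$$

Suppose merging models of a fixed dimension have $D\to0$. Along a diagonal subsequence, all the $\mathcal I_x$ and $\rho_s$ converge, and by (4) the limit satisfies (1). So if no exact merging model exists in some dimension, the distortion of merging models in that dimension is bounded away from zero.

**Algebraic tools –** The last step of Lemma 3 adapts the classical argument that the nonnegative quartics are not a basic closed semialgebraic set [10]. Delzell's theorem on Hilbert's 17th problem [11] is a related obstruction. The spectator in (2) is a dark subspace in the sense of Maassen and Kümmerer [12]. Glasser et al. [13] gave a fixed matrix separating complex positive semidefinite rank from the rank of complex entrywise square roots. The matrices (3) have positive semidefinite rank at most two, and Theorem 4 makes this gap polynomial in $n$.

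We use two standard facts about an algebraically closed field $k$ of characteristic zero.

- **(F1)** Algebraically independent extensions of $k$ are linearly disjoint over $k$ [14].
- **(F2)** (Bertini [15].) Let $A$ be a finitely generated $k$-domain with $\alpha_1,\alpha_2,\alpha_3\in A$ algebraically independent over $k$. Let $L\supset k$ be a field with $b_0,\dots,b_3\in L$ algebraically independent over $k$. Then $b_0+\sum_ib_i\alpha_i$ generates a proper prime ideal of $A\otimes_kL$.

## Appendix A: The two-basis process

Call the moments before $k$, after $k$ and after $b$ stages 0, 1 and 2. Stage 1 has causal states $0,+,-$. Stage 2 has causal states $\uparrow,\mathrm c,\downarrow$, where the outcome is surely $\uparrow$, a fair coin, or surely $\downarrow$. By (1), an exact merging model satisfies

$$\mathcal I_Z(\rho_0)=\tfrac12\rho_\uparrow,\qquad \mathcal I_Z(\rho_+)=\mathcal I_Z(\rho_-)=\tfrac12\rho_{\rm c}.\tag{5}$$

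The conditional futures force $\rho_+$ and $\rho_-$ to have trace distance at least $\frac12$. The same holds for $\rho_\uparrow$ and $\rho_{\rm c}$.

**Lemma 1.** *No positive map satisfies (5) if $\rho_0,\rho_\pm$ are states of one qubit, $\rho_+\ne\rho_-$, $\rho_\uparrow\ne\rho_{\rm c}$ and $\rho_{\rm c}$ is pure.*

*Proof.* The sum of two distinct qubit states is positive definite, so $\rho_0\le K(\rho_++\rho_-)$ for some $K$. Then $\rho_\uparrow\le2K\rho_{\rm c}$. Purity forces $\rho_\uparrow=\rho_{\rm c}$. ∎

**Theorem 1.** *The two-basis process has an exact unitary model of dimension five, while every exact merging model with pure states has dimension at least six. For all sufficiently small $\epsilon>0$, the five-dimensional model has strictly lower entropy than every exact merging model.*

*Proof.* The next symbol identifies the stage, so the three stages occupy orthogonal subspaces. With pure states, stage 1 needs three dimensions by Lemma 1. Stage 2 needs two and stage 0 needs one. This proves the first claim.

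The entropy equals $\ln3+\frac13\sum_jS(\bar\rho_j)$, where $\bar\rho_j$ is the average state at stage $j$. Let $h$ be the binary entropy, $F=1/\sqrt2$ and $p=(1+F)/2$. In the five-dimensional model $\bar\rho_0$ is pure. The other two averages are qubit states within $O(\epsilon)$ of $\frac12(|0\rangle\langle0|+|+\rangle\langle+|)$, whose spectrum is $(p,1-p)$.

If the second claim fails, there are exact merging models along a sequence $\epsilon\to0$ with

$$S(\bar\rho_1)+S(\bar\rho_2)\le2h(p)+O(\epsilon).\tag{6}$$

For $j=1,2$ we have $\bar\rho_j=\frac{1-\epsilon}2(\mu_j+\nu_j)+\epsilon\gamma_j$. Here $\gamma_j$ is a state, $(\mu_1,\nu_1)=(\rho_0,\rho_+)$ and $(\mu_2,\nu_2)=(\rho_\uparrow,\rho_{\rm c})$. The futures of each pair have classical fidelity $F$. Monotonicity of fidelity gives $\|\sqrt{\mu_j}\sqrt{\nu_j}\|\le F$ in operator norm.

Write $\mu_j+\nu_j=GG^\dagger$ with $G=(\sqrt{\mu_j}\ \ \sqrt{\nu_j})$, and bound $G^\dagger G$ block by block:

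$$\|\mu_j+\nu_j\|\le\left\|\begin{pmatrix}\|\mu_j\|&F\\F&\|\nu_j\|\end{pmatrix}\right\|\le2p.\tag{7}$$

The last inequality is strict unless $\|\mu_j\|=\|\nu_j\|=1$. In particular $\|\bar\rho_j\|\le p':=p+\epsilon$.

Let $\eta_j$ be the weight of $\bar\rho_j$ outside its two largest eigenvalues, and put $\eta_j'=\min\{\eta_j,(1-p')/2\}$. The spectrum of $\bar\rho_j$ is majorised by $(p',1-p'-\eta_j',\eta_j')$. Hence

$$S(\bar\rho_j)\ge h(p')+(1-p')\,h\!\left(\frac{\eta'_j}{1-p'}\right).$$

By (6), the last term is $O(\epsilon)$. Since $h(u)/u\to\infty$ as $u\to0$, we get $\eta_j=o(\epsilon)$.

We also get $S(\bar\rho_j)\to h(p)$. This forces $\|\bar\rho_j\|\to p$, because $\|\bar\rho_j\|\le q$ with $\frac12\le q<p$ implies $S(\bar\rho_j)\ge h(q)>h(p)$. By (7), $\|\rho_{\rm c}\|\to1$.

Each state in (5) has weight at least $\epsilon$ in its stage average. It therefore lies within $o(1)$, in trace norm, of its compression to the two leading eigenvectors of that average. Compress $\mathcal I_Z$ to a map between these two qubits, and pass to a convergent subsequence. The limit satisfies (5), keeps both trace distances at least $\frac12$, and has $\rho_{\rm c}$ pure. This contradicts Lemma 1. ∎

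## Appendix B: The programmable clock

The coefficients of $f_w$ satisfy $|\alpha|,|\beta|\le|w|$. So the weights in Box 1 are summable, and blocks have finite mean length.

Identify $f$ with $(\alpha,\beta)$ and let $\zeta=1/(1+i)$. Programs reach exactly the set $\Lambda=\mathbb N[\zeta]^2$. Since $-1=4\zeta^4$, $i=-2\zeta^2$ and $\frac12=i\zeta^2$, we have $\Lambda=\mathbb Z[i,\frac12]^2$.

Call a function on $\Lambda$ *of finite type* if it lies in a finite-dimensional space of functions closed under precomposition with $\mathsf a,\mathsf b,\mathsf c$.

**Lemma 2.** *Given finitely many functions of finite type, there is an integer $M\ge1$ such that each agrees on $M\Lambda$ with a polynomial in $\alpha,\beta,\bar\alpha,\bar\beta$.*

*Proof.* Let $\mathcal V$ be a common invariant space, of dimension $m$. The three letters are bijections of $\Lambda$, so they act injectively, and hence invertibly, on $\mathcal V$. The group they generate therefore acts on $\mathcal V$. It contains the translations by $(\zeta^j,0)$ and $(0,\zeta^j)$, and thus the translation $\tau_v$ by every $v\in\Lambda$. It also contains $\mathsf c^{-8}$, which is multiplication by 16.

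So $\tau_v$ is similar to $\tau_v^{16}$ on $\mathcal V$, and the standard quasi-unipotence argument applies. Taking 16th powers permutes the eigenvalues of $\tau_v$. They are therefore $M$th roots of unity, for $M=16^{m!}-1$. Hence $\tau_v$ is unipotent for all $v\in M\Lambda$.

The map $v\mapsto\log\tau_v$ is additive on $M\Lambda\subset\mathbb Q^4$, so it is the restriction of a real-linear map. For $\phi\in\mathcal V$ and $v\in M\Lambda$,

$$\phi(v)=(\tau_v\phi)(0)=\sum_{j<m}\frac1{j!}\big((\log\tau_v)^j\phi\big)(0).$$

This is a polynomial in the real coordinates of $v$. ∎

**Lemma 3.** *No map $\theta$ from $\Lambda$ to positive semidefinite $d\times d$ matrices has all of the following properties.*

*(i) Its entries are of finite type.*

*(ii) $\theta(f)$ depends only on the quartic $|f|^2$.*

*(iii) For each integer $t\ge0$ there is $E_t\succeq0$ with $\operatorname{tr}E_t\theta(f)=|f(t)|^2$ for all $f$.*

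*Proof.* By Lemma 2, $\theta$ agrees on $M\Lambda$ with a matrix polynomial $\Phi(\alpha,\beta,\bar\alpha,\bar\beta)$. Since $M\Lambda$ is dense in $\mathbb C^2$, this polynomial is positive semidefinite and satisfies (iii) for every complex monic quadratic. Put

$$\Psi(z_1,z_2,z_3,z_4)=\Phi(-z_1-z_2,\ z_1z_2,\ -z_3-z_4,\ z_3z_4).$$

It is invariant under the transpositions $(12)$ and $(34)$.

For $z_1,z_2\in M\mathbb Z[i,\frac12]$, the quadratics $(t-z_1)(t-z_2)$ and $(t-\bar z_1)(t-z_2)$ lie in $M\Lambda$ and have the same modulus on $\mathbb R$. By (ii), $\Psi$ is invariant under $(13)$ at the points $(z_1,z_2,\bar z_1,\bar z_2)$. These points are Zariski dense in $\mathbb C^4$. The three transpositions generate $S_4$, so $\Psi$ is symmetric.

Thus $\Psi=\Theta(Q)$, where $\Theta$ is a matrix polynomial in the coefficients of $Q(t)=\prod_j(t-z_j)$. Every nonnegative monic real quartic has the form $|f|^2$, so $\Theta(Q)\succeq0$ for all such $Q$. These quartics have nonempty interior. Hence, for *every* monic real quartic, $\Theta(Q)$ is Hermitian and

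$$\operatorname{tr}E_t\Theta(Q)=Q(t)\qquad(t=0,1,2,\dots).\tag{8}$$

Now take $Q_{x,y}(t)=(t^2-x)^2+y$. It is nonnegative when $y\ge0$. It is also nonnegative when $x<0$ and $y\ge-x^2$.

Write each principal minor of $\Theta(Q_{x,y})$ that is not identically zero as $y^kg(x,y)$, with $g(x,0)\not\equiv0$. Choose $x<0$ with $g(x,0)\ne0$. There the minor is nonnegative on both sides of $y=0$, so $k$ is even. Nonnegativity for $y>0$ gives $g(x,0)\ge0$ for all $x$.

Choose an integer $t\ge0$ such that none of the finitely many polynomials $g(\cdot,0)$ vanishes at $t^2$. For $x=t^2$ and small $y<0$, all principal minors are nonnegative, so $\Theta(Q_{x,y})\succeq0$. But (8) gives $\operatorname{tr}E_t\Theta(Q_{x,y})=y<0$, a contradiction. ∎

**Theorem 2.** *(a) The programmable clock has an exact unitary model of dimension at most six, with at most four memory states per causal state.*

*(b) In every finite dimension, the distortion of its merging models is bounded away from zero.*

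*(c) There are processes $P_N$ of Markov order two with exact unitary models of dimension at most seven, for which the least dimension of an exact merging model tends to infinity.*

*Proof.* (a) Take two copies of the space of polynomials of degree at most two. Let $v_*$ be $t^2$ in the first copy, and let $1$ be the terminal symbol. The maps $\mathsf a,\mathsf b,\mathsf c$ extend linearly from monic polynomials. Define:

- $B_{\mathsf a},B_{\mathsf b},B_{\mathsf c}$ as half of these extensions, on the first copy;
- $B_{\mathsf s}$ as the identity from the first copy to the second;
- $B_0f=f(\cdot+1)/\sqrt2$ and $B_1f=\sqrt C\,f(0)\,v_*$, on the second copy.

Each map vanishes on the other copy. The construction in the Methods gives an exact unitary model. Its memory is a monic quadratic $f$ in one of the two copies. The conditional future determines the copy and the quartic $|f|^2$. A quartic has at most four such factors $f$.

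(b) By the Methods, it suffices to exclude exact merging models. Put

$$Z(f)=\sum_t2^{-t}|f(t)|^2,\qquad Y(f)=\sum_w4^{-|w|}Z(w\cdot f).$$

After a partial program with value $f$, a letter $x\in\{\mathsf a,\mathsf b,\mathsf c\}$ has probability $Y(x\cdot f)/(4Y(f))$. The letter $\mathsf s$ has probability $Z(f)/Y(f)$. At this point an exact merging model holds a state $\rho_f$ that depends only on $f$. After $\mathsf s$, it holds a state $\omega_{|f|^2}$ that depends only on $|f|^2$.

Put $\varrho(f)=Y(f)\rho_f$ and $\theta(f)=Z(f)\,\omega_{|f|^2}$. Equation (1) gives

$$\varrho(x\cdot f)=4\,\mathcal I_x\varrho(f),\qquad \theta(f)=\mathcal I_{\mathsf s}\varrho(f),\qquad \operatorname{tr}\mathcal I_1\mathcal I_0^t\theta(f)=2^{-t}|f(t)|^2.$$

The span of the entries of $\varrho$ is thus invariant and contains the entries of $\theta$. So $\theta$ has all three properties in Lemma 3, which is impossible.

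(c) Enumerate $\Lambda$ and take $N\ge2$. Let $P_N$ emit independent blocks of three symbols $(f,w,t)$. Here $f$ is one of the first $N$ elements of $\Lambda$, $w$ is a program with $0\le|w|\le N$, and $0\le t\le N$. The probability of a block is proportional to $2^{-t}|(w\cdot f)(t)|^2$. Loading $f$, applying $w$ and evaluating at $t$ are linear maps on $\mathbb C\oplus\mathbb C^3\oplus\mathbb C^3$. The Methods then give the unitary model.

Suppose infinitely many $P_N$ have exact merging models of dimension $d$. For $g=w\cdot f$, define $\theta_N(g)=Z_N(g)\,\omega_{|g|^2}$ as in (b), with $Z_N$ summed over $t\le N$. By (1), $\theta_N(w\cdot f)$ is $\mathcal I_w$ applied to a matrix that depends only on $f$. So the array of entries of $\theta_N(w\cdot f)$, with rows indexed by $f$, has rank at most $d^2$.

Moreover, $\operatorname{tr}\theta_N(g)\le Z(g)$, and (iii) holds for $t\le N$ with $0\preceq E_t\preceq2^t\mathbb I$. A diagonal subsequence converges to a map $\theta$ satisfying (ii) and (iii). The rank bound passes to the limit. So the entries of the functions $f\mapsto\theta(w\cdot f)$ span a finite-dimensional invariant space, which gives (i). This contradicts Lemma 3. ∎

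## Appendix C: Exact unitary models of Markov chains

Let $T$ be irreducible on $n$ letters, with $s_*$ the state after a fixed letter $o$. Call $G=[\sqrt{T_{xy}}\,W_{yx}]_{y,x}$, with all $W_{yx}\in U(r)$, an *$r$-root* of $T$.

**Lemma 4.** *An $r$-root of rank $d$ gives an exact unitary model of dimension $d$. If $d<2r$, all rows of $T$ are equal.*

*Proof.* Let $\mathcal H\subset\mathbb C^n\otimes\mathbb C^r$ be the range of $G$. The block columns $V_x:\mathbb C^r\to\mathcal H$ are isometries. Let $M_y:\mathcal H\to\mathbb C^r$ extract block $y$, and set $A_y=V_yM_y$. Then

$$\sum_yA_y^\dagger A_y=\mathbb I,\qquad A_yV_x=\sqrt{T_{xy}}\,V_yW_{yx}.$$

Any unit vector in the range of $V_o$ is therefore an exact initial state.

If $d<2r$, the ranges of any $V_x$ and $V_{x'}$ share a unit vector $\psi$. Then $T_{xy}=\|M_y\psi\|^2=T_{x'y}$ for all $y$. ∎

**Lemma 5.** *An exact unitary model of dimension $d$ gives an $r$-root of rank at most $d$, for some $r$.*

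*Proof.* Let $\Sigma_x$ be the set of unit vectors $\psi$ with $\|A_w\psi\|^2=P(w|x)$ for all words $w$. These sets are compact and nonempty, and $A_y\Sigma_x\subset\sqrt{T_{xy}}\,\Sigma_y$. For an allowed path $w$ leaving $x$, write $N_w=A_w/\sqrt{P(w|x)}$.

For loops at $o$, the maps $N_w$ send $\Sigma_o$ into itself. They are thus uniformly bounded on $H=\operatorname{span}\Sigma_o$. The closure of their restrictions to $H$ is a compact semigroup $\mathcal S$ of nonzero maps. Let $r$ be the least rank in $\mathcal S$.

Every compact semigroup contains an idempotent. So the closure of the powers of a rank-$r$ element contains an idempotent $Q$, necessarily of rank $r$. Let $J$ be its range. By minimality, $Q\mathcal SQ$ acts invertibly on $J$. A compact semigroup of invertible matrices is a group, so it is unitary for some inner product on $J$.

Choose paths $u_x$ from $o$ to $x$, and $v_y$ from $y$ to $o$. Let $\Pi$ be the orthogonal projection onto $H$. Put

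$$V_x=N_{u_x}|_J:J\to\mathbb C^d,\qquad M_y=Q\Pi N_{v_y}A_y:\mathbb C^d\to J.$$

If $T_{xy}=0$, then $M_yV_x=0$. Otherwise $M_yV_x=\sqrt{T_{xy}}\,QN_{u_xyv_y}|_J$, which is $\sqrt{T_{xy}}$ times a unitary. So $[M_yV_x]$ is an $r$-root, and it factors through $\mathbb C^d$. ∎

**Theorem 3.** *Equation (2) holds, and $d_m$ is the least rank of a 1-root. If $d_q\le3$, then $d_m=d_q$.*

*Proof.* Lemmas 4 and 5 give (2). An exact merging unitary model with states $\sigma_x$ gives the 1-root $\langle\sigma_y|A_y|\sigma_x\rangle$, of rank at most its dimension.

Conversely, take a 1-root. Where rows of $T$ coincide, copy one corresponding column of the root over the others. This does not raise the rank, and Lemma 4 now gives a merging model.

If $d_q\le3$, Lemma 4 shows that either a minimiser of (2) has $r=1$ or the chain is memoryless. In both cases $d_m=d_q$. ∎

For the separation, call a real 4-tuple *generic over $k$* if its entries are algebraically independent over $k$.

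**Lemma 6.** *Let $k\subset\mathbb C$ be algebraically closed and stable under conjugation. Let $a,b\in\mathbb R^4$ each be generic over $k$, and let $u,v\in\mathbb C^d$ satisfy $|u\cdot v|^2=a\cdot b$. Put $\xi=(a,\operatorname{Re}u,\operatorname{Im}u)$ and $\eta=(b,\operatorname{Re}v,\operatorname{Im}v)$. Then $\xi$ has strictly smaller transcendence degree over $k(\eta)$ than over $k$.*

*Proof.* Suppose not. By (F1), the ring $\mathcal R\subset\mathbb C$ generated by $A=k[\xi,1/a_0]$ and $L=k(\eta)$ is $A\otimes_kL$. By (F2), the real number $q=a\cdot b$ is a prime element of $\mathcal R$.

The ring $\mathcal R$ is stable under conjugation and contains $z=u\cdot v$, and $z\bar z=q$. So $q$ divides $z$ or $\bar z$. By conjugation it divides both. Then $q^2$ divides $q$, so $q$ is a unit, a contradiction. ∎

**Theorem 4.** *Every chain (3) has $d_q\le4$. For Lebesgue-almost every choice of the $R_x$ and $E_y$, it has $d_m>\sqrt n/2-5/4$.*

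*Proof.* Write

$$R_x=r_x\begin{pmatrix}|p_x|^2+h_x^2&p_x\\\bar p_x&1\end{pmatrix},\qquad E_y=e_y\begin{pmatrix}1&-q_y\\-\bar q_y&|q_y|^2+l_y^2\end{pmatrix},$$

with $p_x,q_y$ complex and the other parameters positive. Then

$$\operatorname{tr}R_xE_y=r_xe_y\big(|p_x-q_y|^2+h_x^2+l_y^2\big).$$

Hence the block

$$\sqrt{r_xe_y}\left[\begin{pmatrix}p_x&h_x\\-h_x&\bar p_x\end{pmatrix}+\begin{pmatrix}-q_y&il_y\\il_y&-\bar q_y\end{pmatrix}\right]$$

is $\sqrt{\operatorname{tr}R_xE_y}$ times a unitary. Each of the two summands gives a block matrix of rank at most two. Normalising in $x$ yields a 2-root of rank at most four.

For the lower bound, let $a_x,b_y\in\mathbb R^4$ be the coordinates of $R_x,E_y$ in an orthonormal basis of the Hermitian matrices. Almost surely, all $8n$ coordinates are algebraically independent over $\mathbb Q$.

If a field $k\subset\mathbb C$ has transcendence degree below $n$, then some $a_x$ is generic over $k$. Otherwise $k(a_1,\dots,a_n)$ would have transcendence degree below $n+3n$. The same holds for the $b_y$.

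Let $d=d_m$. A rescaled 1-root gives $u_x,v_y\in\mathbb C^d$ with $|u_x\cdot v_y|^2=a_x\cdot b_y$. Define $\xi_x,\eta_y\in\mathbb R^{2d+4}$ as in Lemma 6. Put $m=2d+1$ and suppose that $n>m(2d+4)$.

Start with $k_0=\overline{\mathbb Q}$. For $j=1,\dots,m$, choose $y_j$ with $b_{y_j}$ generic over $k_{j-1}$, and set $k_j=\overline{k_{j-1}(\eta_{y_j})}$. Finally choose $x$ with $a_x$ generic over $k_m$. These choices are possible because $k_j$ has transcendence degree at most $j(2d+4)<n$.

By Lemma 6, the transcendence degree of $\xi_x$ over $k_j$ falls at each of the $2d+1$ steps. But it starts at $2d+4$ or less and ends at $4$ or more. This contradiction gives

$$n\le(2d+1)(2d+4)<\big(2d+\tfrac52\big)^2.\qquad∎$$

## Appendix D: Distortion on one qubit

Call unit vectors $\phi_1,\dots,\phi_4\in\mathbb C^2$ a *tetrahedron* if $|\langle\phi_x|\phi_y\rangle|^2=\frac13$ for $x\ne y$. For a unit vector $\psi$, put

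$$p_y(\psi)=\tfrac12|\langle\phi_y|\psi\rangle|^2,\qquad g(\psi)=-\tfrac14\sum_y\ln\big(4p_y(\psi)\big).$$

**Lemma 7.** *$g\ge c_0=\frac14\ln\frac{27}{16}$, with equality at each $\phi_x$.*

*Proof.* The Bloch representation gives $\sum_yp_y=1$ and $\sum_yp_y^2=\frac13$. Maximise $\prod_y4p_y$ over $p\ge0$ under these constraints. At a maximum, Lagrange multipliers give $1/p_y=a+bp_y$, so the $p_y$ take at most two values.

Up to order, there are two positive solutions. The first is $(\frac12,\frac16,\frac16,\frac16)$, with product $\frac{16}{27}$. The second takes each of the values $\frac14(1\pm1/\sqrt3)$ twice, with the smaller product $\frac49$. ∎

**Theorem 5.** *The erasure chain has a unitary qubit model with $D=\delta(1-\delta)c_0$. Every merging unitary qubit model has $D\ge(2-o(1))\,\delta c_0$ as $\delta\to0$.*

*Proof.* The stationary weights are $\pi_e=\delta$ and $\pi_x=(1-\delta)/4$. Take

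$$A_y=\sqrt{\tfrac{1-\delta}2}\,|\phi_y\rangle\langle\phi_y|,\qquad A_e=\sqrt\delta\,\mathbb I.$$

This model remembers the last numeral. After a numeral its prediction is exact. After $e$ it has divergence $(1-\delta)c_0$. This proves the first claim.

For the second, it suffices to consider merging models with $D=O(\delta)$ along a sequence $\delta\to0$. We pass to subsequences so that the states $\sigma_x,\sigma_e$ and the effects $E_y=A_y^\dagger A_y$ converge.

By (4), for numerals $x,y$ the limit of $\langle\sigma_x|E_y|\sigma_x\rangle$ is $\frac12$ if $x=y$ and $\frac16$ otherwise. In the limit,

$$2=\sum_{y\le4}\langle\sigma_y|E_y|\sigma_y\rangle\le\sum_{y\le4}\operatorname{tr}E_y\le2.$$

So $E_y\to\frac12|\sigma_y\rangle\langle\sigma_y|$, and the limiting states form a tetrahedron. By lower semicontinuity and Lemma 7, the term $s=e$ of (4) is at least $\delta(c_0-o(1))$.

The $\sigma_x$ span the qubit, and $A_e$ maps each of them to a multiple of $\sigma_e$. Thus $A_e=|\sigma_e\rangle\langle m|$ for some vector $m\ne0$. Put $q_x=|\langle m|\sigma_x\rangle|^2$ and $\bar q=\frac14\sum_xq_x$.

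Write each divergence in (4) as a sum of the nonnegative terms $p\ln(p/q)-p+q$, and keep only the term for output $e$. The four numerals then contribute at least

$$\frac{1-\delta}4\sum_x\Big(\delta\ln\frac\delta{q_x}-\delta+q_x\Big)\ \ge\ -\frac{\delta(1-\delta)}4\sum_x\ln\frac{q_x}{\bar q}.$$

If $m/\|m\|\to\psi$, then $q_x/\bar q\to4p_x(\psi)$. By Lemma 7, this contribution is also at least $\delta(c_0-o(1))$. Adding the two contributions completes the proof. ∎
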